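# Convex Recovery from Bounded Correlated Designs at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples convex recovery needs when the covariates are bounded but otherwise arbitrary. If the population covariance has a constant compatibility constant, then $O(k\log d)$ samples suffice for basis pursuit to recover a given $k$-sparse vector exactly, and for the Lasso to attain its fast in-sample rate. Earlier results needed extra logarithmic factors or further assumptions, such as isotropy or a small-ball condition. Both guarantees follow from one theorem that covers every convex regularizer, on vectors or on matrices. We give matching lower bounds. We also show that the usual proof strategy cannot reach this sample size: the empirical compatibility constant of a single fixed support can remain zero until order $k\log k\log d$ samples.

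## 1. Introduction

High-dimensional linear regression asks for $\beta^\star\in\mathbb R^d$ given $m\ll d$ observations $y_i=\langle X_i,\beta^\star\rangle+e_i$, where the $X_i$ are independent copies of a random vector $X\in[-1,1]^d$. The standard estimators use a convex regularizer, such as the $\ell_1$ norm when $\beta^\star$ is $k$-sparse. Their analysis assumes a compatibility or restricted eigenvalue condition on the population covariance and transfers it to the sample [1, 2].

For general bounded designs, the known transfers take $k\log d$ samples times further logarithmic factors [3, 4]. The optimal order $k\log d$ is known only under additional assumptions, such as isotropy [5], control of the inverse covariance [6], or a small-ball condition [7]. The last of these fails even for Fourier and Walsh features. We show that the extra factors are unnecessary for recovering a given signal, whatever the correlations and whatever the convex regularizer. We also show that one extra factor is necessary for the transfer itself.

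## 2. Preliminary Knowledge

We treat vectors and matrices together. Let $\mathbb H$ be the real space of $d\times d$ Hermitian matrices, with $\langle a,h\rangle=\operatorname{tr}(ah)$ and Schatten norms $\|\cdot\|_p$. Vectors are identified with diagonal matrices, for which these are the $\ell_p$ norms. Throughout, $\|X\|_\infty\le1$ almost surely, and

$$
\langle u,h\rangle_\Sigma=\mathbb E\,\langle X,u\rangle\langle X,h\rangle,\qquad
\|h\|_\Sigma^2=\langle h,h\rangle_\Sigma,\qquad
\|h\|_{\hat\Sigma}^2=\frac1m\sum_{i=1}^m\langle X_i,h\rangle^2 .
$$

The form $\Sigma$ may be singular and is not known to the estimator. The letters $C,c$ denote positive absolute constants that may change between occurrences.

For vectors and a set $S$ of $k$ coordinates, the compatibility constant [2] is

$$
\phi^2(\Sigma,S,\gamma)=\min\{k\|h\|_\Sigma^2:\ \|h_S\|_1=1,\ \|h_{S^c}\|_1\le\gamma\}.
$$

Averaging over random signs on $S$ shows that $\phi\le1$. The same condition makes sense for any cone.

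**Definition 1.** For $\kappa\ge1$, a closed convex cone $\mathcal C\subseteq\mathbb H$ is *$\kappa$-compatible* if $\|h\|_1^2\le\kappa\|h\|_\Sigma^2$ for all $h\in\mathcal C$.

The *descent cone* of a convex function $R$ at $\beta^\star$ is the closure of $\{t(\beta-\beta^\star):t\ge0,\ R(\beta)\le R(\beta^\star)\}$. For the $\ell_1$ norm and a vector with support $S$, it lies in $\{\|h_{S^c}\|_1\le\|h_S\|_1\}$. It is therefore compatible with $\kappa=4k/\phi^2(\Sigma,S,1)$.

## 3. Methods

Uniform bounds treat all $h$ with $\|h\|_1^2\le\kappa\|h\|_\Sigma^2$ at once. This set is not convex, and order $\kappa\log\kappa\log d$ samples can be necessary for it [8]. To exploit convexity, we replace $\|\cdot\|_1$ with a norm adapted to the cone. For a density matrix $\rho$ (that is, $\rho\succeq0$ and $\operatorname{tr}\rho=1$) and $\Lambda\ge1$, define

$$
N_{\rho,\Lambda}(h)=\sup\{\langle a,h\rangle:\ a\in\mathbb H,\ \operatorname{tr}(\rho a^2)\le1,\ \|a\|_\infty\le\Lambda\}.
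$$

By definition,

$$
|\langle a,h\rangle|\le\max\Big\{\sqrt{\operatorname{tr}(\rho a^2)},\ \|a\|_\infty/\Lambda\Big\}\,N_{\rho,\Lambda}(h).\tag{1}
$$

In this norm, the price of the dimension falls from $\log d$ to $1+\Lambda^{-2}\log d$. Our main step shows that, on a compatible cone and for a suitable $\rho$, the norm is controlled by $\sqrt\kappa\|h\|_\Sigma$ together with *a single linear functional* of $h$. A single functional can be bounded from the data without uniform convergence.

We do this for $\Lambda=1,2,4,\dots$ in turn. Each level reduces the uncontrolled part of the functionals by a factor of four and lets the next level use half as many samples. Once $\Lambda^2\approx\log m$, a uniform bound is affordable. These objects appear only in the analysis, and the estimators are the usual ones.

## 4. Theoretical Analysis

All proofs are in Appendix B. We take $0<\delta\le1/4$ throughout.

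### 4.1 Sampling a convex cone

For comparison, we recall the isotropic result. Our proofs do not use it.

**Lemma 1** ([5, Theorem 1.1]). *Let $X\in[-1,1]^d$ satisfy $\mathbb EXX^\top=I$, and let $\beta^\star$ be $k$-sparse. If $b>0$ and $m\ge C(1+b)k\ln d$, then basis pursuit recovers $\beta^\star$ from noiseless data with probability at least $1-5/d-e^{-b}$.*

The general case rests on two lemmas.

**Lemma 2 (Factorization of a cone).** *Let $\mathcal C$ be $\kappa$-compatible and $\Lambda\ge1$. There are a density matrix $\rho$ and $u\in\mathcal C$ with $\|u\|_\Sigma\le1$ such that*

$$
N_{\rho,\Lambda}(h)\le36\sqrt\kappa\,\big(\|h\|_\Sigma+\Lambda\langle u,h\rangle_\Sigma\big)\qquad\text{for all }h\in\mathcal C.
$$

**Lemma 3 (Lower isometry).** *Fix $\rho$, $\Lambda\ge1$ and $x>0$. With probability at least $1-2e^{-x}$, every $h\in\mathbb H$ satisfies*

$$
\|h\|_\Sigma^2\le192\|h\|_{\hat\Sigma}^2+C\,\frac{(1+\Lambda^{-2}\ln(2d))\ln(2m)+x}{m}\,N_{\rho,\Lambda}(h)^2 .
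$$

**Theorem 1 (Sampling a convex cone).** *Let $\mathcal C$ be $\kappa$-compatible, and fix a linear functional $\ell$ with $\ell\le\|\cdot\|_\Sigma$ on $\mathcal C$. If*

$$
m\ge C\kappa\ln(2d\kappa/\delta),\tag{2}
$$

*then with probability at least $1-\delta$, every $h\in\mathcal C$ satisfies*

$$
\text{(a)}\quad\|h\|_\Sigma^2\le C\,\Gamma\,\|h\|_{\hat\Sigma}^2,
\qquad\qquad
\text{(b)}\quad\ell(h)\le C\|h\|_{\hat\Sigma},
$$

*where $\Gamma=1+\kappa\ln(2dm/\delta)\ln(2m)/m\le1+\ln(2m)$.*

Unlike Lemma 1, the theorem places no condition on $\Sigma$ outside the cone, and the cone needs no support structure. The cost of confidence is also added to $\ln d$ rather than multiplied by it.

### 4.2 Recovery with convex regularizers

Write $(A\beta)_i=\langle X_i,\beta\rangle$ and $y=A\beta^\star+e$.

**Theorem 2 (Any convex regularizer).** *Let $R:\mathbb H\to\mathbb R\cup\{+\infty\}$ be convex and finite at $\beta^\star$, with a $\kappa$-compatible descent cone there. Under (2), the following holds with probability at least $1-\delta$. For every $\eta\ge0$ and every $e$ with $\|e\|_2\le\eta\sqrt m$, each minimizer $\hat\beta$ of $R$ subject to $\|A\beta-y\|_2\le\eta\sqrt m$ satisfies*

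$$
\|\hat\beta-\beta^\star\|_1/\sqrt\kappa\le\|\hat\beta-\beta^\star\|_\Sigma\le C\sqrt\Gamma\,\eta .
$$

*In particular, recovery is exact when $\eta=0$.*

For example, the descent cone of the nuclear norm at a rank-$r$ matrix satisfies $\|h\|_1^2\le8r\|h\|_2^2$. So $O(rd\log(d/\delta))$ Pauli measurements suffice under any sampling law with $\|h\|_\Sigma^2\ge c\|h\|_2^2/d$ on that cone.

**Theorem 3 (Fast rate of the Lasso).** *Let $\beta^\star\in\mathbb R^d$ have support $S$ of size $k$, and suppose $\phi=\phi(\Sigma,S,2)>0$. Let $e\sim N(0,\sigma^2I)$ be independent of the design, and let*

$$
\hat\beta\in\arg\min_\beta\ \frac1{2m}\|y-A\beta\|_2^2+\lambda\|\beta\|_1,\qquad\lambda=\sigma\sqrt{8\ln(2d/\delta)/m}.
$$

*If (2) holds with $\kappa=9k/\phi^2$, then with probability at least $1-3\delta$,*

$$
\|\hat\beta-\beta^\star\|_{\hat\Sigma}^2\le C\,\frac{\sigma^2k\ln(2d/\delta)}{\phi^2m}.
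$$

This is the classical in-sample prediction bound, with the population compatibility constant in place of the empirical one. The factor $\Gamma$ does not appear.

### 4.3 Lower bounds

**Theorem 4 (Sharpness).**

*(a) For $\kappa\ge8$ and $d\ge3$, there are a design and a $\kappa$-compatible cone with the following property. If $m\le c\kappa\ln(d/\delta)$, then with probability at least $\delta$ the cone contains some $h\ne0$ with $Ah=0$.*

*(b) Fix $\gamma\ge1$. Let $r$ be sufficiently large, $k=16^r$, $5r\le n\le2^r$ and $d=k+2^n$. There are a design in $[-1,1]^d$ and a set $S$ of size $k$ such that $\phi(\Sigma,S,\gamma)\ge1/2$, but for every $m\le ck\ln k\ln d$,*

$$
\mathbb P\big(\phi(\hat\Sigma,S,1)=0\big)\ge1/2 .
$$

*(c) Let $X$ be a uniform row of the $d\times d$ Walsh matrix, with $d=2^n$ large, and let $\beta^\star$ have $k$ nonzero entries, where $n\le k\le d^{1/5}$. Suppose $k\ln d\le m\le ck\ln k\ln d$. With probability at least $1/2$, the $\ell_1$ descent cone, which is $4k$-compatible, contains some $h\ne0$ with*

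$$
\|h\|_\Sigma^2\ge c\,\frac{k\ln k\ln d}{m}\,\|h\|_{\hat\Sigma}^2 .
$$

Part (a) shows that (2) is optimal whenever $\kappa\le(d/\delta)^{O(1)}$. Part (b) shows that Theorems 2 and 3 apply at sample sizes where bounds based on the empirical compatibility or restricted eigenvalue constant are vacuous. Part (c) shows that, for constant $\delta$, the factor $\Gamma$ in Theorem 1(a) has the right order.

## 5. Conclusion

Boundedness and population compatibility suffice for exact convex recovery of a given signal from $O(\kappa\log(d\kappa/\delta))$ samples. They also suffice for the fast in-sample rate of the Lasso. An extra logarithm is unavoidable for guarantees that cover all signals on even one support. Our out-of-sample bound carries the factor $\Gamma$, and we do not determine whether the Lasso incurs it under independent noise.

## Appendix A. Related works

Recovery of a fixed sparse vector from $O(k\log d)$ samples was proved for Fourier measurements in [9] and for bounded isotropic designs in [5]. Gross [10] treated low-rank matrices. The closest result for correlated designs is [6], which depends on a condition number of $\Sigma$ and an entrywise bound on $\Sigma^{-1}X$. These proofs use the particular form of the regularizer's subdifferential.

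Uniform bounds for bounded correlated designs lose three logarithmic factors in [3] and two in [4]. For subsampled Fourier-type matrices, [11] recently reached $O(k\log k\log(d/k))$ samples, matching the lower bound of [8]. General convex regularizers are covered by [12] for Gaussian designs and by [13] under a small-ball condition. The difficulty of extending small-ball arguments to Fourier measurements is discussed in [7, Remark 1.5].

Our proofs borrow the following techniques.

- For a subspace, Lemma 2 is essentially the little Grothendieck theorem [14]. Its extension to cones is the main new step.
- Lemma 4 below is a dual Rosenthal inequality in the spirit of [15], proved by the truncation method of [16].
- Lemma 3 converts a mistake bound into a cover, as in [17]. A bound with one extra logarithm was obtained by entropic descent in [11], and we claim no novelty for that mechanism.
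- Correcting a certificate on fresh batches, and discarding failed batches, is the golfing scheme of [10].
- The noise projection in Theorem 3 follows [18], and Lemma 6 is a variant of the second-moment argument of [8].

## Appendix B. Theoretical Analysis

We write $f_h(X)=\langle X,h\rangle$ and use three standard facts.

**Bernstein inequalities** [19, 20]. Let $W_1,\dots,W_n$ be independent and centered in a Hilbert space, with $\|W_i\|\le M$ and $\mathbb E\|W_i\|^2\le1$. Then

$$
\mathbb P\Big(\Big\|\frac1n\sum_iW_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{nt^2}{2+2Mt/3}\Big).
$$

For Hermitian matrices with $\|W_i\|_\infty\le M$ and $\mathbb EW_i^2\preceq I$, the same bound holds in operator norm with prefactor $2d$.

**Uniform smoothness** [21]. For $p\ge2$,

$$
\|a+b\|_p^2+\|a-b\|_p^2\le2\|a\|_p^2+2(p-1)\|b\|_p^2 .
$$

**Minimax.** Consider a family of affine functions on a compact convex set in finite dimension. If every finite convex combination of them is at most $1/2$ at some point, then all of them are at most $1/2$ at a common point.

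### B.1 Proof of Lemma 2

**Lemma 4.** *Let $g$ be a centered $\mathbb H$-valued variable on a finite probability space, and let $g_1,\dots,g_t$ be independent copies. Call an $\mathbb H$-valued variable $\alpha$ on the same space admissible if $\mathbb E\alpha=0$, $\|\alpha\|_\infty\le1$ and $\mathbb E\alpha^2\preceq I/t$. Every admissible $\alpha$ satisfies*

$$
t\,\mathbb E\langle\alpha,g\rangle\le12\,\mathbb E\Big\|\sum_jg_j\Big\|_1 .
$$

**Proof.** By compactness, some admissible $\alpha$ maximizes the left side. Call the maximum $M$. Draw independent outcomes $\omega_1,\dots,\omega_t$, and put $\alpha_j=\alpha(\omega_j)$, $g_j=g(\omega_j)$ and $Z=\sum_j\alpha_j$. Then $M=\mathbb E\langle Z,\sum_jg_j\rangle$.

Fix a unit vector $v\in\mathbb C^d$ and let $Z'=Z-\alpha_1$. With indices ranging over $2,\dots,t$,

$$
Z'^2v=\sum_j\alpha_j^2v+\sum_{i<j}\alpha_i\alpha_jv+\sum_{i>j}\alpha_i\alpha_jv .
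$$

The first sum has mean of norm at most $1$ and variance at most $1$. In each of the other two sums, the terms are orthogonal in $L_2$ and have second moment at most $t^{-2}$. Thus $\|Z'^2v\|_{L_2}\le\sqrt2+2/\sqrt2\le3$. Expanding $(\alpha_1+Z')^2v$ and using $\mathbb EZ'^2\preceq I$ gives

$$
\mathbb E\big[\|Z^2v\|_2^2\mid\omega_1\big]^{1/2}\le1+1+1+3=6 .
$$

Let $T$ be obtained from $Z$ by soft-thresholding its eigenvalues at $6$, so that $\|Z-T\|_\infty\le6$. Since $(|z|-6)_+\le z^2/24$,

$$
\mathbb E\big[\|Tv\|_2^2\mid\omega_1\big]\le1/16 .
$$

Define $\alpha'(\omega)=\mathbb E[T\mid\omega_1=\omega]-\mathbb ET$. It is centered, and the last display gives $\|\alpha'\|_\infty\le1/2$. By symmetry, $\alpha'(\omega_j)v$ is the projection of $Tv$ onto the centered functions of $\omega_j$. These $t$ spaces are orthogonal, so $t\,\mathbb E\|\alpha'v\|_2^2\le1/16$. Hence $2\alpha'$ is admissible, and

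$$
M=\mathbb E\Big\langle Z-T,\sum_jg_j\Big\rangle+t\,\mathbb E\langle\alpha',g\rangle\le6\,\mathbb E\Big\|\sum_jg_j\Big\|_1+\frac M2 .\qquad\square
$$

We now prove Lemma 2. The set $K=\{h\in\mathcal C:\|h\|_\Sigma\le1\}$ is convex, and it is compact by compatibility. For $h\in K$ and $\|a\|_\infty\le\Lambda$, consider the affine function

$$
F_{h,a}(\rho,u)=\frac{\langle a,h\rangle}{24\sqrt\kappa}-\operatorname{tr}(\rho a^2)-\Lambda\langle u,h\rangle_\Sigma
$$

of a density matrix $\rho$ and a point $u\in K$.

Take any finitely supported law of $(h,a)$, and put $\nu=\|\mathbb Ea^2\|_\infty$ and $\mu=\|\mathbb Eh\|_\Sigma$. We claim that

$$
\mathbb E\langle a,h\rangle\le24\sqrt\kappa\,\big(\sqrt{2\nu}+\Lambda\mu\big).\tag{3}
$$

This is trivial if $\nu=0$. Otherwise let $t=\lfloor\Lambda^2/\nu\rfloor\ge\max\{1,\Lambda^2/(2\nu)\}$. With an independent random sign $\varepsilon$, apply Lemma 4 to $\alpha=\varepsilon a/\Lambda$ and $g=\varepsilon h$.

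Given the signs, $\sum_jg_j$ is the difference of two sums, each of at most $t$ independent copies of $h$. Each sum lies in $\mathcal C$, **because $\mathcal C$ is convex**, and has expected squared $\Sigma$-norm at most $t+t^2\mu^2$. Compatibility gives $\mathbb E\|\sum_jg_j\|_1\le2\sqrt\kappa(\sqrt t+t\mu)$. Therefore $\mathbb E\langle a,h\rangle\le24\sqrt\kappa(\Lambda/\sqrt t+\Lambda\mu)$, which proves (3).

Choose $\rho$ to be the projector onto a top eigenvector of $\mathbb Ea^2$. Choose $u=\mathbb Eh/\mu$, or $u=0$ if $\mu=0$. Then (3) gives $\mathbb EF_{h,a}(\rho,u)\le\sqrt{2\nu}-\nu\le1/2$.

By minimax, one pair $(\rho,u)$ satisfies $F_{h,a}(\rho,u)\le1/2$ for all $(h,a)$. Consequently, for $h\in K$,

$$
N_{\rho,\Lambda}(h)\le24\sqrt\kappa\,\big(3/2+\Lambda\langle u,h\rangle_\Sigma\big).
$$

Replace $u$ with $2u/3$ and use homogeneity. $\square$

### B.2 Proof of Lemma 3

By homogeneity it suffices to consider $N_{\rho,\Lambda}(h)\le1$. Then $|f_h(X)|\le1$ by (1). Put

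$$
p=2+\ln d,\qquad D=1+e^2p/\Lambda^2,\qquad
\Phi(a)=\tfrac12\operatorname{tr}(\rho a^2)+\tfrac12\Lambda^{-2}\|a\|_p^2 .
$$

Fix a subgradient $w(a)$ of $\Phi$ at each $a$. If $\|Z\|_\infty\le1$, then $\|Z\|_p\le e$, and uniform smoothness gives $\Phi(a+tZ)+\Phi(a-tZ)\le2\Phi(a)+Dt^2$. The subgradient inequality for $\Phi(a-tZ)$ then yields

$$
\Phi(a+tZ)\le\Phi(a)+t\langle w(a),Z\rangle+Dt^2 .\tag{4}
$$

Generate the sample $(X_i)$ and an independent copy $(X_i')$ as follows. Draw independent copies $Z_1,\dots,Z_{2m}$ of $X$, arranged in $m$ pairs, and use a fair coin to split each pair between the two samples. Condition on the $Z_j$.

**Encoding $h$.** Start from $a=0$ and run through the levels $l=0,1,\dots$, with $\theta_l=2^{-l}$. While some $j$ satisfies $|\langle Z_j,h-w(a)\rangle|>\theta_l$, add $\pm\theta_lZ_j/(2D)$ to $a$, using the sign of that residual. When no such $j$ remains, move to the next level.

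By (4), each update at level $l$ decreases $\Phi(a)-\langle a,h\rangle$ by at least $\theta_l^2/(4D)$. This quantity starts at $0$, and by (1) it is at least $\Phi(a)-\sqrt{2\Phi(a)}\ge-1/2$. So the numbers $n_l$ of updates satisfy $\sum_l\theta_l^2n_l\le2D$.

Record the run up to the end of level $l$ as a word $s_l$ over $4m+1$ letters. A letter is either an index with a sign or the instruction "next level". Then

$$
\sum_l\theta_l^2(|s_l|+1)\le\tfrac{16}9+\tfrac43\cdot2D\le5D .\tag{5}
$$

Any word $s$ determines a matrix $a$, a level $l$ and the set $U_s=\{j:|\langle Z_j,w(a)\rangle|>2\theta_l\}$, without reference to $h$ or the coins. The stopping rule gives

$$
\{j:|f_h(Z_j)|>3\theta_l\}\subseteq U_{s_l}\subseteq\{j:|f_h(Z_j)|>\theta_l\}.\tag{6}
$$

**Union bound.** Let $b_s$ and $b_s'$ count the members of $U_s$ assigned to the sample and to its copy. A pair contributes to $\mathbb E(3/2)^{b_s'-2b_s}$ a factor of $1$, $\frac12(\frac32+\frac49)$ or $\frac23$, according to whether it has zero, one or two members in $U_s$. So this expectation is at most $1$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ every word satisfies

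$$
b_s'\le2b_s+3\big((|s|+1)\ln(8m+2)+x\big).
$$

Apply this to $s_l$, multiply by $\theta_l^2$ and sum over $l$. For $|z|\le1$ we have

$$
\sum_l\theta_l^2\mathbf 1\{|z|>3\theta_l\}\ge z^2/36,\qquad\sum_l\theta_l^2\mathbf 1\{|z|>\theta_l\}\le4z^2/3 .
$$

With (5) and (6), this shows that every $h$ in the unit ball satisfies

$$
\sum_if_h(X_i')^2\le96\sum_if_h(X_i)^2+E,\qquad E=540D\ln(8m+2)+144x .\tag{7}
$$

**Removing the copy.** Suppose the sample admits an $h$ in the unit ball with $m\|h\|_\Sigma^2>192\sum_if_h(X_i)^2+2E$. Given the sample, $\sum_if_h(X_i')^2$ has mean $m\|h\|_\Sigma^2\ge8$ and variance at most its mean. By Chebyshev's inequality it is at least half its mean with probability at least $1/2$, and then (7) fails. Such samples therefore have probability at most $2e^{-x}$. $\square$

### B.3 Proof of Theorem 1

**Lemma 5.** *Let $\mathcal C$ be $\kappa$-compatible and $b\ge0$. Let $g:\mathbb H\to\mathbb R$ be concave and positively homogeneous, with $g\le b\|\cdot\|_\Sigma$ on $\mathcal C$. Then some $v\in\mathcal C$ satisfies $\|v\|_\Sigma\le b$ and $g(h)\le\langle v,h\rangle_\Sigma$ for all $h\in\mathcal C$.*

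**Proof.** By compatibility, $g(h)-\frac12\|h\|_\Sigma^2$ attains its maximum on $\mathcal C$. Let $v$ be the maximizer of least Frobenius norm. Optimality along the ray through $v$ gives $\|v\|_\Sigma^2=g(v)\le b\|v\|_\Sigma$. For $h\in\mathcal C$ and $t>0$, we have $v+th\in\mathcal C$ and $g(v+th)\ge g(v)+tg(h)$. Compare the objective at $v+th$ and at $v$, and let $t\to0$. $\square$

Put $L=\ln(2dm/\delta)=\ln(2d\kappa/\delta)+\ln(m/\kappa)$. By enlarging the constant in (2), we may assume $m\ge C_0\kappa L$ with $C_0$ as large as needed.

Let $J\ge1$ be the least integer with $4^J\ge\ln(2m)$, so that $4^J\le4\ln(2m)$. For $0\le j\le J$, take $(\rho_j,u_j)$ from Lemma 2 with $\Lambda=2^j$, and write $N_j=N_{\rho_j,2^j}$. Take $u_{J+1}$ from Lemma 5 applied to $\ell$ with $b=1$. All of these objects are deterministic.

Extend the sample to an infinite i.i.d. sequence. At level $i=0,\dots,J-1$, we read fresh batches of size $n_i=\lceil2^{-i}m/8\rceil$ until one is accepted, and we call that batch $I_i$. Define the seminorm

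$$
q_i(h)=\Big(\frac1m\sum_{t\in I_0\cup\dots\cup I_{i-1}}f_h(X_t)^2\Big)^{1/2}.
$$

**The invariant.** For each $0\le i\le J$ we construct $v_{i,j}\in\mathcal C$, for $0\le j\le J+1$, depending only on the samples read before level $i$. They satisfy $\|v_{i,j}\|_\Sigma\le4^{-i}$ and

$$
\langle u_j,h\rangle_\Sigma\le16(1-2^{-i})\,q_i(h)+\langle v_{i,j},h\rangle_\Sigma\qquad(h\in\mathcal C).\tag{8}
$$

For $i=0$, take $v_{0,j}=u_j$. Whenever (8) holds at level $i$, its case $j=i$ and Lemma 2 give

$$
N_i(h)\le72\sqrt\kappa\,\big(\|h\|_\Sigma+8\cdot2^iq_i(h)\big)\qquad(h\in\mathcal C).\tag{9}
$$

**One level.** For a batch $I$ and $v\in\mathcal C$, put

$$
\xi_v=\mathbb E[f_v(X)X]-\frac1{n_i}\sum_{t\in I}f_v(X_t)X_t .
$$

Accept $I$ if each of the $J+2$ elements $v=v_{i,j}$ satisfies

$$
\frac1{n_i}\sum_{t\in I}f_v(X_t)^2\le4\|v\|_\Sigma^2,\qquad
\max\Big\{\sqrt{\operatorname{tr}(\rho_i\xi_v^2)},\ 2^{-i}\|\xi_v\|_\infty\Big\}\le\frac{\|v\|_\Sigma}{288\sqrt\kappa}.
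$$

For the accepted batch and $v=v_{i,j}$, inequalities (1) and (9) give

$$
\langle\xi_v,h\rangle-2\cdot2^{-i}q_i(h)\le4^{-i-1}\|h\|_\Sigma\qquad(h\in\mathcal C).
$$

The left side is concave and positively homogeneous in $h$. Let $v_{i+1,j}$ be the element that Lemma 5 assigns to it. By Cauchy–Schwarz and $\sqrt{m/n_i}\le3\cdot2^i$,

$$
\begin{aligned}
\langle v_{i,j},h\rangle_\Sigma
&=\frac1{n_i}\sum_{t\in I_i}f_v(X_t)f_h(X_t)+\langle\xi_v,h\rangle\\
&\le6\cdot2^{-i}q_{i+1}(h)+2\cdot2^{-i}q_i(h)+\langle v_{i+1,j},h\rangle_\Sigma .
\end{aligned}
$$

Since $q_i\le q_{i+1}$, this proves (8) at level $i+1$.

**Number of samples read.** Condition on the past. The element $v=0$ passes both tests, so normalize $\|v\|_\Sigma=1$. Since $v\in\mathcal C$, we have $|f_v(X)|\le\sqrt\kappa$. Hence $W=f_v(X)X-\mathbb E[f_v(X)X]$ satisfies $\|W\|_\infty\le2\sqrt\kappa$ and $\mathbb EW^2\preceq I$.

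Apply Bernstein's inequality three times: to the scalar $(f_v(X)^2-1)/\sqrt\kappa$, to $W$ in the Hilbert seminorm $\sqrt{\operatorname{tr}(\rho_iW^2)}$, and to $W$ in operator norm. A batch is rejected with conditional probability at most

$$
(J+2)\big(4e^{-c_0n_i/\kappa}+2d\,e^{-c_02^in_i/\kappa}\big)
$$

for an absolute constant $c_0>0$. Moreover,

$$
2^in_i/\kappa\ge C_0\ln(2d)/8,\qquad n_i/\kappa\ge C_02^J/32 .
$$

So, for $c_1=c_0/8$ and large $C_0$, the rejection probability is at most $e^{-2c_1n_i/\kappa}$, and also $e^{-c_1n_i/\kappa}\le1/(2J)$.

Let $Q$ be the total size of the rejected batches. Summing a geometric series at each level gives

$$
\mathbb Ee^{c_1Q/\kappa}\le\prod_{i<J}\big(1-e^{-c_1n_i/\kappa}\big)^{-1}\le2 .
$$

Thus $\mathbb P(Q>m/2)\le2e^{-c_1m/(2\kappa)}\le\delta/2$. The accepted batches have total size at most $m/4+J\le m/2$. With probability at least $1-\delta/2$, the construction therefore uses only $X_1,\dots,X_m$, and then $q_J\le\|\cdot\|_{\hat\Sigma}$.

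**Conclusion.** Apply Lemma 3 to $N_J$ with $x=\ln(4/\delta)$. Since $4^J\ge\ln(2m)$, the numerator in that lemma is at most $CL$. Combine this with (9) at $i=J$. With probability at least $1-\delta$, every $h\in\mathcal C$ satisfies

$$
\|h\|_\Sigma^2\le192\|h\|_{\hat\Sigma}^2+C\,\frac{\kappa L}m\Big(\|h\|_\Sigma^2+\ln(2m)\|h\|_{\hat\Sigma}^2\Big).
$$

For large $C_0$, the coefficient of $\|h\|_\Sigma^2$ on the right is at most $1/2$. This proves (a).

Finally, (8) with $i=J$ and $j=J+1$ gives $\ell(h)\le16\|h\|_{\hat\Sigma}+4^{-J}\|h\|_\Sigma$. By (a) and $\Gamma\le1+\ln(2m)\le2\cdot4^J$, the last term is at most $C\|h\|_{\hat\Sigma}$. This proves (b). $\square$

### B.4 Proofs of Theorems 2 and 3

In Theorem 2, $\beta^\star$ is feasible. So $h=\hat\beta-\beta^\star$ lies in the descent cone and satisfies $\|h\|_{\hat\Sigma}\le2\eta$. Apply Theorem 1(a) and compatibility. $\square$

For Theorem 3, put $g(h)=-\langle\operatorname{sign}\beta^\star,h\rangle$ and $\mathcal C=\{h\in\mathbb R^d:\|h_{S^c}\|_1\le2g(h)\}$. This cone is closed and convex. On it,

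$$
g(h)\le\|h\|_1\le3\|h_S\|_1\le\sqrt\kappa\,\|h\|_\Sigma .
$$

By Theorem 1(b), with probability at least $1-\delta$ we have $g\le C\sqrt\kappa\|\cdot\|_{\hat\Sigma}$ on $\mathcal C$.

Let $\Pi$ project onto the span of the columns of $A$ indexed by $S$. Conditionally on $A$, Gaussian tail bounds give, with probability at least $1-2\delta$,

$$
\|\Pi e\|_2\le\sigma\big(\sqrt k+\sqrt{2\ln(1/\delta)}\big),\qquad\|A^\top(I-\Pi)e\|_\infty\le m\lambda/2 .
$$

Let $h=\hat\beta-\beta^\star$. We have $(I-\Pi)Ah=(I-\Pi)Ah_{S^c}$ and $\|\hat\beta\|_1\ge\|\beta^\star\|_1-g(h)+\|h_{S^c}\|_1$. Comparing the objective at $\hat\beta$ and at $\beta^\star$ therefore gives

$$
\tfrac12\|h\|_{\hat\Sigma}^2\le\frac{\|\Pi e\|_2}{\sqrt m}\|h\|_{\hat\Sigma}+\lambda\big(g(h)-\tfrac12\|h_{S^c}\|_1\big).
$$

If $\|h\|_{\hat\Sigma}\le4\|\Pi e\|_2/\sqrt m$, the claim follows from $\phi\le1$. Otherwise $\frac14\|h\|_{\hat\Sigma}^2\le\lambda(g(h)-\frac12\|h_{S^c}\|_1)$. This forces $h\in\mathcal C$, and hence $\|h\|_{\hat\Sigma}\le C\lambda\sqrt\kappa$. $\square$

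### B.5 Proof of Theorem 4

**Part (a).** Let $p=4/\kappa$. Let $X$ be uniform on $\{\pm1\}^d$ with probability $p$, and zero otherwise. Then $\Sigma=pI$, and the cone $\{h:\sum_{j>1}|h_j|\le-h_1\}$ is $\kappa$-compatible. For small $c$, one of two cases holds.

- If $mp\le\frac12\ln(1/\delta)$, then $A=0$ with probability $(1-p)^m\ge e^{-2mp}\ge\delta$.
- If $mp\le\frac14\log_2(d-1)$, then with probability at least $3/4$ at most $\log_2(d-1)$ rows are nonzero. Given this, some column $j>1$ equals the first with probability at least $1-1/e$. The vector with $h_1=-1$, $h_j=1$ and zeros elsewhere is then a null vector in the cone.

The remaining parts use a fact about the Walsh rows $\chi(z)=((-1)^{\xi\cdot z})_{\xi\in\mathbb F_2^n}$.

**Lemma 6.** *Let $1\le r\le n/5$ and $M\le2^rrn/40$, and let $z_1,\dots,z_M$ be independent and uniform in $\mathbb F_2^n$. With probability $1-o(1)$ as $n\to\infty$, some set $W\subseteq\mathbb F_2^n$ of size $2^r$ satisfies $\langle\chi(z_i),\mathbf 1_W\rangle=0$ for all $i$.*

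**Proof.** Put $n'=n-r\ge4r$ and $q=2^{-r}$, so that $Mq\le rn'/32$. Let $T$ count the matrices $G\in\mathbb F_2^{r\times n'}$ whose graph $\{(x,Gx)\}$ contains no $z_i$. The annihilator of any such graph is a suitable $W$.

A uniform point avoids one graph with probability $1-q$. If $G-G'$ has rank $j$, it avoids both graphs with probability $1-2q+q2^{-j}$. The ratio of this to $(1-q)^2$ equals $1$ when $j=r$. For $j<r$, the $M$-th power of the ratio is at most

$$
e^{4Mq2^{-j}}\le e^{(r-j)n'/8},
$$

because $r2^{-j}\le r-j$. The fraction of matrices of rank $j$ is at most $\binom rj2^{-(r-j)(n'-j)}\le2^{-(r-j)n'/2}$. Hence

$$
\frac{\mathbb ET^2}{(\mathbb ET)^2}\le1+\sum_{i\ge1}\big(e^{1/8}/\sqrt2\big)^{in'}=1+o(1),
$$

and $\mathbb P(T>0)\to1$. $\square$

**Part (b).** Put $s=2^r=k^{1/4}$, $\tau=4\sqrt s/k$ and $p=k\tau^2=16s/k$. Take three independent variables:

- $V$, uniform on the rows of a $k\times k$ Hadamard matrix and their negatives;
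- $\zeta$, Bernoulli with mean $p$;
- $z$, uniform in $\mathbb F_2^n$.

For a $k\times2^n$ matrix $B$, define

$$
X=\Big(V,\ \tfrac12\big(\zeta\chi(z)+B^\top V\big)\Big),
$$

and let $S$ be the first $k$ coordinates. Then

$$
\|h\|_\Sigma^2=\big\|h_S+\tfrac12Bh_{S^c}\big\|_2^2+\tfrac p4\|h_{S^c}\|_2^2 .\tag{10}
$$

Draw $B$ with independent uniform entries $\pm\tau$. By Hoeffding's inequality and a union bound, two properties hold with probability $1-o(1)$ as $r\to\infty$. First, $\|B^\top V\|_\infty\le C\tau\sqrt{kn}=o(1)$ for every value of $V$, so $X\in[-1,1]^d$. Second, distinct columns of $B$ have inner product at most $C\tau^2\sqrt{kn}=o(1/k)$ in absolute value, so

$$
\|Bh_{S^c}\|_2\le\sqrt p\,\|h_{S^c}\|_2+o(1)\|h_{S^c}\|_1/\sqrt k .
$$

If $\|h_{S^c}\|_1\le\gamma\|h_S\|_1$, then (10) gives $\|h_S\|_2\le\sqrt2\|h\|_\Sigma+o(1)\|h_S\|_2$. Thus $\phi(\Sigma,S,\gamma)\ge1/2$ for every such $B$.

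By monotonicity, it suffices to treat $m=\lfloor ck\ln k\ln d\rfloor$. For small $c$, Markov's inequality shows that with probability at least $0.9$, at most $srn/40$ samples have $\zeta=1$. With conditional probability $1-o(1)$, Lemma 6 then supplies a set $W$ of size $s$ for these samples, chosen independently of $B$. The vector $h=(-\frac12B\mathbf 1_W,\ \mathbf 1_W)$ satisfies $Ah=0$.

Given $W$, the norm $\|B\mathbf 1_W\|_1$ is a sum of $k$ independent terms. Its mean is at least $k\tau\sqrt{s/3}>2.3s$ by Khintchine's inequality, and its variance is at most $16s^2/k$. With probability $1-o(1)$, therefore, $\|h_S\|_1\ge s=\|h_{S^c}\|_1$, and so $\phi(\hat\Sigma,S,1)=0$. By averaging, some fixed $B$ has both properties above and gives this event probability at least $1/2$.

**Part (c).** Let $r$ be the least integer with $2^rrn/40\ge m$. Since $m\ge k\ln d$, we have $r\ge\frac12\log_2k$. Minimality then gives $2^r\le Cm/(\ln k\ln d)\le k/4$ for small $c$. In particular $r\le n/5$, so Lemma 6 applies. With its set $W$, put

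$$
h=2^{-r}\mathbf 1_W-k^{-1}\operatorname{sign}\beta^\star .
$$

For small $t>0$, the triangle inequality gives $\|\beta^\star+th\|_1\le\|\beta^\star\|_1$, so $h$ lies in the descent cone. Moreover,

$$
\|h\|_\Sigma\ge2^{-r/2}-k^{-1/2}\ge2^{-r/2}/2 .
$$

Since $A\mathbf 1_W=0$, we have $\|h\|_{\hat\Sigma}^2=k^{-2}\|\operatorname{sign}\beta^\star\|_{\hat\Sigma}^2$. By Markov's inequality, the right side is at most $4/k$ with probability at least $3/4$. Hence, with probability at least $3/4-o(1)$,

$$
\|h\|_\Sigma^2\ge\frac{k}{16\cdot2^r}\,\|h\|_{\hat\Sigma}^2\ge c\,\frac{k\ln k\ln d}{m}\,\|h\|_{\hat\Sigma}^2 .\qquad\square
$$
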